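\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{A Short Proof of the Equivalence between Counterfactual Regret
Minimization and Online Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual Regret Minimization (CFR) runs a separate learner at each
decision point of a game. Follow-the-Regularized-Leader (FTRL) and Online
Mirror Descent (OMD) optimize over the whole strategy space. Liu, Jiang, Li
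and Li proved that CFR with Regret Matching and CFR with Regret Matching+ are
nevertheless instances of FTRL and OMD, respectively, with a future-dependent
regularizer. In this paper, we prove both equivalences by one short argument.
Up to a constant, the linear part of either objective is minus the regret
vector of CFR. By the inequality $a^2+b^2\ge 2ab$, the regularizer dominates
the regret term, with equality at the strategy that CFR plays.
\end{abstract}

\section{Introduction}

Equilibria of large two-player zero-sum Extensive-Form Games (EFGs) are
commonly computed by regret minimization. Counterfactual Regret Minimization
(CFR) \cite{CFR} places a local learner at each decision point. The usual
learners are Regret Matching (RM) \cite{RM} and Regret Matching+ (RM+)
\cite{CFRPlus}, and we call the resulting algorithms CFR-RM and CFR-RM+.

Online Convex Optimization (OCO) offers a second approach.
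Follow-the-Regularized-Leader (FTRL) and Online Mirror Descent (OMD) can be run
on the whole strategy space, and with a dilated regularizer their updates can
be computed by a pass over the tree \cite{EGT,Dilated,LocalOMD}.

Several works connect the two approaches. In \cite{WB}, RM on a simplex is
identified with dual averaging. Its authors also suggest reading CFR as dual
averaging with a dilated regularizer, while noting that the two methods pass
different values up the tree. In \cite{Blackwell}, RM and RM+ are obtained from
FTRL and OMD through Blackwell approachability. Applied to the whole tree, that
construction gives algorithms different from CFR \cite{Treeplex}. The exact
global statement is due to Liu, Jiang, Li and Li \cite[Theorem 3.7]{LJLL}:
CFR-RM and CFR-RM+ are special cases of their Future-Dependent FTRL (FD-FTRL)
and Future-Dependent OMD (FD-OMD).

The proof in \cite{LJLL} is the only one we know of. It first derives
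recursions for the gradient and the Bregman divergence of a dilated function
(Lemmas D.1 and D.2 there). It then decomposes FTRL and OMD into local updates
written with convex conjugates (Propositions 2.3 and 2.4). Finally, it solves
the local updates by thresholding, and identifies the thresholds in two
inductions over the tree, one for each algorithm (Appendix E.2).

In this paper, we do not solve the updates. We substitute the CFR strategy into
the global objective and see that it is optimal. Our contributions are:
\begin{itemize}
\item One self-contained proof covers both equivalences. It rests on a
telescoping sum, the inequality $a^2+b^2\ge 2ab$, and one derivative. The
decomposition into local updates, the Bregman recursion, the conjugates and the
thresholds are all unnecessary.
\item The theorem is obtained in full: for every tree and loss sequence, at
reached and unreached decision points, and with existence and uniqueness of the
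implicitly defined update.
\end{itemize}

\section{Preliminaries}

We mostly use the notation of \cite{LJLL}. A player with perfect recall faces a
finite tree of decision points $\J$ with root $o$. Point $j$ has an action set
$A_j$ of size $n_j$. The decision points that can come next after action $a$ at
$j$ form the set $C_{j,a}$, and $p_{j'}=(j,a)$ for $j'\in C_{j,a}$. The set
$C_{\downarrow j}$ consists of $j$ and its descendants. For a vector $g$
indexed by the pairs $(j,a)$, the block at $j$ is $g[j]\in\mathbb{R}^{n_j}$. We
write $[\cdot]^+$ for the entrywise positive part, $\|\cdot\|$ for the
Euclidean norm, and $\Delta^n$ for the probability simplex in $\mathbb{R}^n$.

\subsection{Sequence-Form Strategy}

A strategy specifies a decision $\hat x_j\in\Delta^{n_j}$ at every $j\in\J$.
Its sequence form \cite{vonStengel} on the subtree of $j$ is the vector $x_j$
given by
\[
x_j[i,a]=x_j[p_i]\,\hat x_i[a]\qquad(i\in C_{\downarrow j},\ a\in A_i),
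\]
with the convention $x_j[p_j]=1$. These vectors form the set $\X_j$, and we
abbreviate $x=x_o$ and $\X=\X_o$. An inner product with $x_j$ runs over the
subtree only:
\begin{equation}\label{eq:ip}
\ip{g}{x_j}=\sum_{i\in C_{\downarrow j}}x_j[p_i]\,\ip{g[i]}{\hat x_i}.
\end{equation}
At iteration $t\ge1$ the player chooses a strategy and receives a loss vector
$l^t$. The losses are arbitrary, so simultaneous and alternating self-play are
both covered.

\subsection{Counterfactual Regret Minimization (CFR)}

We denote the strategies of CFR by $u^t$, and keep $x^t$ for FTRL and OMD. The
counterfactual losses, values and instantaneous regrets are
\begin{equation}\label{eq:cfr}
\hat l^t_j[a]=l^t[j,a]+\sum_{j'\in C_{j,a}}v^t_{j'},\qquad
v^t_j=\ip{\hat l^t_j}{\hat u^t_j},\qquad
r^t[j,a]=v^t_j-\hat l^t_j[a].
\end{equation}
CFR-RM stores $R^t=R^{t-1}+r^t$, and CFR-RM+ stores $Q^t=[Q^{t-1}+r^t]^+$. Both
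start from uniform decisions and from $R^0=Q^0=\epsilon\one$, where
$\epsilon\ge0$. To treat them together, put $z^0=\epsilon\one$ and, for
$t\ge1$,
\[
z^t=R^t\quad\text{(CFR-RM)},\qquad z^t=Q^{t-1}+r^t\quad\text{(CFR-RM+)}.
\]
In both algorithms, the next decision satisfies
\begin{equation}\label{eq:rm}
\beta^t_j\,\hat u^{t+1}_j=[z^t[j]]^+,\qquad\text{where }
\beta^t_j=\big\|[z^t[j]]^+\big\|_1 .
\end{equation}
We keep the standing assumption of \cite[Assumption 2.1]{LJLL}, under which
\eqref{eq:rm} determines the decision.

\begin{assumption}\label{ass}
The weight $\beta^t_j$ in \eqref{eq:rm} is positive for every $j\in\J$ and
$t\ge1$.
\end{assumption}

\subsection{Online Convex Optimization (OCO)}

Let $q^{0:t}=q^0+\dots+q^t$ be the regularizer and $L^t=L^{t-1}+l^t$ the
cumulative loss. In the form used in \cite{JGS,LJLL}, the strategy $x^{t+1}$
minimizes over $\X$ the function
\[
\ip{L^t}{x}+q^{0:t}(x)\quad\text{(FTRL)},\qquad
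\ip{l^t}{x}+q^t(x)+\mathcal{B}_{q^{0:t-1}}(x\|x^t)\quad\text{(OMD)},
\]
where $\mathcal{B}_q(x\|y)=q(x)-q(y)-\ip{\nabla q(y)}{x-y}$. Up to a constant,
each objective equals $\ip{g^t}{x}+q^{0:t}(x)$, where
\begin{equation}\label{eq:g}
g^t=L^t\quad\text{(FTRL)},\qquad
g^t=l^t-\nabla q^{0:t-1}(x^t)\quad\text{(OMD)}.
\end{equation}
Both algorithms choose $x^1$ in the same way, with $g^0=L^0=-\epsilon\one$. For
$\epsilon=0$ these are the updates of \cite{LJLL}, whose proof uses
$R^t=\sum_{k=1}^t r^k$. For $\epsilon>0$, the vector $L^0$ gives FTRL and OMD
the same initial regret as CFR. It cannot be omitted
(Appendix~\ref{app:examples}).

\subsection{Future-Dependent FTRL, OMD}

\begin{definition}[{\cite[Definition 3.2 and Remark 3.3]{LJLL}}]\label{def}
Given weights $\beta^t_j$, let
\[
\psi^t_j(\hat x_j)=\tfrac12\beta^t_j\big(\|\hat x_j\|^2+\|\hat x^{t+1}_j\|^2\big),
\qquad
q^{0:t}_j(x_j)=\sum_{i\in C_{\downarrow j}}x_j[p_i]\,\psi^t_i(\hat x_i).
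\]
FD-FTRL and FD-OMD use the regularizer $q^{0:t}=q^{0:t}_o$, which involves the
strategy being chosen. A strategy $x^{t+1}$ \emph{solves the update} if, with
the regularizer built from $x^{t+1}$ held fixed,
\begin{equation}\label{eq:update}
x^{t+1}_j\ \text{ minimizes }\ F^t_j(x_j)=\ip{g^t}{x_j}+q^{0:t}_j(x_j)
\ \text{ over }\X_j,\quad\text{for every }j\in\J.
\end{equation}
If $\epsilon=0$ and all $\beta^0_j=0$, the objective at $t=0$ vanishes, and the
tie is broken by uniform decisions.
\end{definition}

\begin{remark}\label{rem}
Unreached decision points are treated as in \cite[Appendix D]{LJLL}. The case
$j=o$ of \eqref{eq:update} is the FTRL or OMD update itself, and the other
cases fix the decisions at points that $x^{t+1}$ does not reach. The gradient
in \eqref{eq:g} is that of $\sum_j x[p_j]\psi_j^{t-1}(x[j]/x[p_j])$. Its formula
involves only the decisions $\hat x_j$, and the same formula is used when some
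$x[p_j]$ is zero.
\end{remark}

\section{Equivalence Analysis}

The objective in \eqref{eq:update} is written in terms of losses, whereas the
rule \eqref{eq:rm} is written in terms of regrets. We will rewrite the
objective in terms of regrets. It then becomes a constant plus a sum of
nonnegative terms, all of which vanish at the CFR strategy.

\subsection{Losses, Regrets and the Regularizer}

The first lemma says that $l^t$ and $-r^t$ differ by a constant as functions of
the strategy.

\begin{lemma}\label{lm:sum}
For all $j\in\J$ and $x_j\in\X_j$, we have $\ip{l^t+r^t}{x_j}=v^t_j$.
\end{lemma}

This is the known identity behind the CFR regret bound \cite{CFR,ReCFR}, and an
analogue of the performance difference lemma \cite{KL}. A form of it appears as
Lemma 2.2 of \cite{LJLL}, where it is used for regret bounds but not for the
equivalence. The second lemma compares the regularizer with the regrets.

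\begin{lemma}\label{lm:amgm}
Let $z\in\mathbb{R}^n$, $\beta>0$ and $\hat u\in\Delta^n$ satisfy
$\beta\hat u=[z]^+$. Then, for all $\hat x\in\Delta^n$,
\[
\tfrac12\beta\big(\|\hat x\|^2+\|\hat u\|^2\big)-\ip{z}{\hat x}\ \ge\ 0,
\]
with equality if and only if $\hat x=\hat u$.
\end{lemma}

That $\hat u$ is the minimizer is the observation of \cite[Theorem 6]{WB}. What
matters here is that the minimum is \emph{zero}, so it is unaffected when the
expression is multiplied by a reach probability. The third lemma is needed only
for OMD.

\begin{lemma}\label{lm:grad}
For all $j\in\J$, we have
$\nabla q^{0:t}(x^{t+1})[j]=\beta^t_j\,\hat x^{t+1}_j$.
\end{lemma}

This is a case of the standard derivative of a dilated function
\cite{Dilated,LJLL}. All three lemmas are proved from the definitions in
Appendix~\ref{app:proofs}.

\subsection{Equivalence Theorem}

Suppose FD-OMD has agreed with CFR-RM+ so far. By Lemma~\ref{lm:grad} and
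\eqref{eq:rm}, the gradient in \eqref{eq:g} is then $Q^{t-1}$.
Table~\ref{tab} shows the consequence: for both pairs of algorithms, $g^t+z^t$
is a sum of vectors covered by Lemma~\ref{lm:sum}. This is the only place where
the two cases differ.

\begin{table}[htbp]
\centering
\caption{The linear term $g^t$ and the regret vector $z^t$, for $t\ge1$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Algorithms & $g^t$ & $z^t$ & $g^t+z^t$\\
\midrule
FD-FTRL, CFR-RM & $-\epsilon\one+\sum_{k=1}^t l^k$
  & $\epsilon\one+\sum_{k=1}^t r^k$ & $\sum_{k=1}^t(l^k+r^k)$\\[2pt]
FD-OMD, CFR-RM+ & $l^t-Q^{t-1}$ & $Q^{t-1}+r^t$ & $l^t+r^t$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[{\cite[Theorem 3.7]{LJLL}}]\label{th}
Run CFR-RM (CFR-RM+) on any loss sequence for which Assumption~\ref{ass} holds.
On the same losses, run FD-FTRL with $\beta^t_j=\|[R^t[j]]^+\|_1$ (FD-OMD with
$\beta^t_j=\|Q^t[j]\|_1$). Then the iterates of FD-FTRL (FD-OMD) exist and are
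unique, and
\[
\hat x^{t+1}_j=\hat u^{t+1}_j\qquad\text{for all }j\in\J\text{ and }t\ge0.
\]
\end{theorem}

Appendix~\ref{app:theorem} contains the proof. It also gives two interpretations:
\begin{itemize}
\item The regret table of CFR-RM+ is the dual iterate of mirror descent:
$Q^t=\nabla q^{0:t}(x^{t+1})$.
\item The future-dependent term completes a square. Indeed,
\[
\psi^t_j(\hat x_j)-\ip{z^t[j]}{\hat x_j}
=\tfrac12\beta^t_j\|\hat x_j-\hat u^{t+1}_j\|^2+\ip{[-z^t[j]]^+}{\hat x_j}.
\]
The sum of these quantities with weights $x[p_j]$ is exactly the amount by
which the objective at $x$ exceeds its minimum.
\end{itemize}

\section{Conclusions and Future Work}

We have derived both equivalences of \cite{LJLL} from one change of viewpoint:
replace losses by regrets in the global objective, then complete the square at
each decision point. The theorem and the regularizer belong to \cite{LJLL}, and
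the elementary ingredients have the precedents cited above. What is new is
their combination into a direct proof. Since Lemma~\ref{lm:sum} does not depend
on the local learner, it would be natural to treat other learners by using
other cases of the Fenchel--Young inequality in place of Lemma~\ref{lm:amgm}.

\appendix

\section{Equivalence Analysis}\label{app:proofs}

\subsection{Proof for Lemma~\ref{lm:sum}}
\begin{proof}
By \eqref{eq:cfr}, $(l^t+r^t)[i,a]=v^t_i-\sum_{i'\in C_{i,a}}v^t_{i'}$.
Multiply by $x_j[i,a]$ and sum over the subtree of $j$. Since
$\sum_a x_j[i,a]=x_j[p_i]$, and $(i,a)=p_{i'}$ for $i'\in C_{i,a}$, the result
is
\[
\sum_{i\in C_{\downarrow j}}x_j[p_i]\,v^t_i
-\sum_{i'\in C_{\downarrow j}\setminus\{j\}}x_j[p_{i'}]\,v^t_{i'}
=v^t_j.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma~\ref{lm:amgm}}
\begin{proof}
Since $\hat x\ge0$,
\[
\tfrac12\beta\big(\|\hat x\|^2+\|\hat u\|^2\big)\ \ge\ \beta\ip{\hat u}{\hat x}
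=\ip{[z]^+}{\hat x}\ \ge\ \ip{z}{\hat x}.
\]
The first inequality is tight exactly when $\hat x=\hat u$. The second is then
tight too, because $z$ is positive on the support of $\hat u$.
\end{proof}

\subsection{Proof for Lemma~\ref{lm:grad}}
\begin{proof}
The $j$th term of $q^{0:t}(x)$ is
$\frac12\beta^t_j\big(\|x[j]\|^2/x[p_j]+x[p_j]\,\|\hat x^{t+1}_j\|^2\big)$.
Its gradient in $x[j]$ is $\beta^t_j\hat x_j$. For $j\ne o$, its derivative in
$x[p_j]$ is $\frac12\beta^t_j\big(\|\hat x^{t+1}_j\|^2-\|\hat x_j\|^2\big)$,
which vanishes at $x^{t+1}$.
\end{proof}

\subsection{Proof for Theorem~\ref{th}}\label{app:theorem}
\begin{proof}
The weights in the theorem are those of \eqref{eq:rm}. We use induction on $t$.
If $t=0$ and $\epsilon=0$, both algorithms play uniformly. In all other cases,
every $\beta^t_j$ is positive.

\emph{The objective.} We have $g^0+z^0=0$. For $t\ge1$, the vector $g^t+z^t$ is
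given by Table~\ref{tab}. The first row holds by definition. The second holds
because Lemma~\ref{lm:grad}, the induction hypothesis and \eqref{eq:rm} give
$\nabla q^{0:t-1}(x^t)[j]=\beta^{t-1}_j\hat u^t_j=Q^{t-1}[j]$. By
Lemma~\ref{lm:sum}, $\ip{g^t+z^t}{x_j}$ is therefore a constant $c_j$ on each
$\X_j$. With \eqref{eq:ip}, this gives
\begin{equation}\label{eq:main}
F^t_j(x_j)=c_j+\sum_{i\in C_{\downarrow j}}x_j[p_i]\,
\Big(\psi^t_i(\hat x_i)-\ip{z^t[i]}{\hat x_i}\Big).
\end{equation}

\emph{Existence.} Build the regularizer from $u^{t+1}$. By \eqref{eq:rm} and
Lemma~\ref{lm:amgm}, every term of the sum in \eqref{eq:main} is nonnegative,
and all vanish at $u^{t+1}_j$. So $u^{t+1}$ solves the update.

\emph{Uniqueness.} Suppose a different strategy $x^{t+1}$ solves the update,
and build the regularizer from it. Take a deepest $j$ with
$\hat x^{t+1}_j\ne\hat u^{t+1}_j$. The two strategies agree below $j$, so by
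Lemma~\ref{lm:amgm} the terms $i\ne j$ of \eqref{eq:main} vanish at both
$x^{t+1}_j$ and $u^{t+1}_j$. The term $i=j$ has weight $1$ and differs from the
expression in Lemma~\ref{lm:amgm} by a constant, so $\hat u^{t+1}_j$ is its only
minimizer. Hence $F^t_j(u^{t+1}_j)<F^t_j(x^{t+1}_j)$, contradicting
\eqref{eq:update}.
\end{proof}

\section{A Discussion on the Definitions}

Nothing in this appendix is used in the proof of Theorem~\ref{th}.

\subsection{The Localized Updates}

In \cite[Table 1]{LJLL}, the algorithms are implemented by recursions on local
losses $\hat L'^t_j$ and $\hat l'^t_j$. A reader who takes those recursions as
the definition can obtain the theorem from Lemma~\ref{lm:amgm} as well.

Let $\psi^{*t}_j$ be the convex conjugate of $\psi^t_j$ over the simplex. The
OMD recursion contains the term
$\psi^{*t-1}_j(\beta^{t-1}_j\hat x^t_j)
=\max_{\hat x}\{-\frac12\beta^{t-1}_j\|\hat x-\hat x^t_j\|^2\}=0$.
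So, with $h_j=\hat L'^t_j$ for FTRL and
$h_j=\hat l'^t_j-\beta^{t-1}_j\hat x^t_j$ for OMD, both recursions read
\[
h_j[a]=g^t[j,a]-\sum_{j'\in C_{j,a}}\psi^{*t}_{j'}(-h_{j'}),\qquad
\hat x^{t+1}_j=\nabla\psi^{*t}_j(-h_j).
\]
Assume that the earlier iterates agree with CFR. Let $c_j=\sum_{k=1}^t v^k_j$
for FTRL and $c_j=v^t_j$ for OMD, with $c_j=0$ at $t=0$. Table~\ref{tab} and
\eqref{eq:cfr} give $g^t[j,a]+\sum_{j'\in C_{j,a}}c_{j'}=c_j-z^t[j,a]$. Thus, if
$-\psi^{*t}_{j'}(-h_{j'})=c_{j'}$ at every child of $j$, then
$h_j=c_j\one-z^t[j]$. Lemma~\ref{lm:amgm} now gives
$\hat x^{t+1}_j=\hat u^{t+1}_j$ and $-\psi^{*t}_j(-h_j)=c_j$. By induction from
the leaves, this holds at every $j$. In particular, the local losses are the
counterfactual ones: $\hat L'^t_j=\sum_{k=1}^t\hat l^k_j-\epsilon\one$ and
$\hat l'^t_j=\hat l^t_j$.

\subsection{Initialization and Unreached Decision Points}\label{app:examples}

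Let the root have two actions. One ends the process, and the other leads to a
last decision point $j$ with five actions. Write $s=x[p_j]$, and take $t=0$ and
$\epsilon>0$. Then $\beta^0_o=2\epsilon$, $\beta^0_j=5\epsilon$, and CFR plays
$s=1/2$.

First, suppose $L^0$ were zero. The decision at $j$ would be uniform, with
$\psi^0_j=\epsilon$ there. The root would minimize $\epsilon(s^2+(1-s)^2+s)$,
which gives $s=1/4$. So a positive initial regret has to be given to both
algorithms.

Second, restore $L^0=-\epsilon\one$, but suppose \eqref{eq:update} were imposed
only at the root. Build the regularizer from a strategy with $s=0$ and a pure
decision at $j$. Then
$\psi^0_j(\hat x_j)-\epsilon\ge\frac52\epsilon(\frac15+1)-\epsilon=2\epsilon$.
Up to a constant, the objective is at least
$\epsilon(s^2+(1-s)^2+2s)=\epsilon(1+2s^2)$, with equality at $s=0$. This
strategy would be a second solution. So uniqueness requires the condition on
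every subtree, which the bottom-up construction of \cite{LJLL} imposes.

\end{document}
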